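# Functional data analysis with many covariate-dependent components: a threshold for index inference and optimal eigenfunction rates

Claude

*Autonomous unpublished manuscript*

**Summary:** Zhang et al. (2023) let the variance of each functional principal component score depend on its own single index, and allowed the number $K$ of components to diverge. We study how fast it may diverge. The curves are centered, sub-Gaussian and observed with noise at $m\ge2$ uniform times. Their eigenfunctions, bounded by $O(\log n)$, form an unknown basis of a known $K$-dimensional space. In a Gaussian example with score variances of order $1/K$, an index can be estimated as if the eigenfunctions were known when $K(1+K/m)^2=o(n/\log^{21}n)$. It cannot be estimated consistently when $K(1+K/m)^2\gg n$. The critical order of $K$ is thus $n^{1/3}$ for sparse designs and $n$ for dense designs, up to logarithms, whereas the earlier sufficient condition stops at $n^{1/6}$ and $n^{1/2}$. The positive result extends to non-Gaussian models under a separation condition on covariate moments. For Gaussian curves with polynomially decaying variances, a common link and random indices, we also find the minimax rate for the $k$th eigenfunction, under growth conditions on $k$ and $K$. The classical factor $k^2$ becomes $k\log k$ with two covariates and $k$ with three or more.

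**Key words:** Complex sample weights; Diverging number of components; Functional principal component analysis (FPCA); Joint diagonalization; Minimax lower bound; Single-index variance.

## 1. Introduction

Higher-order principal components of functional data are hard to estimate because their eigenvalues are close together. With polynomially decaying eigenvalues and fully observed curves, the optimal squared error for the $k$th eigenfunction is $k^2/n$ (Hall and Horowitz, 2007; Wahl, 2022). Zhou et al. (2025) derived upper bounds for discretely observed curves. Yan and Yao (2026) obtained the minimax rate, which for eigenvalues $k^{-a}$ and $m$ visits is $k^2(1+k^a/m)^2/n$ plus a smoothing term. Even dense sampling therefore resolves at most about $\sqrt n$ components.

Covariates offer another way to tell components apart. Jiang et al. (2022) let the eigenvalues depend on covariates. Zhang et al. (2023) proposed the FRIS model, in which the $k$th score has variance $\rho_k(X'\alpha_k)$, with its own link and index. Their normality theorem allows $K=n^\tau$ components. It requires $\tau<1/2$ and $K/(\sqrt n\Lambda)\to0$, where $\Lambda$ is the smallest eigenvalue of the information matrix. It leaves open whether these restrictions belong to the model or to the method.

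We answer this question in three steps. First, we construct an estimator whose accuracy depends on a sum of inverse squared distances between components. When this sum is $o(n/\log^{21}n)$, its estimates of the covariate moments of a score variance are asymptotically equivalent to those that use the true eigenfunction. Second, we give an example in which all information about the index disappears once the sum is of larger order than $n$. Third, we prove a matching lower bound for eigenfunctions. In a model with a common link and dense sampling, the bounds show that a second covariate raises the order of the last recoverable eigenfunction from about $\sqrt n$ to nearly $n$.

Several ingredients have antecedents. Separating components by their changing variances is standard in source separation (Pham and Cardoso, 2001). He and Kressner (2024) studied joint diagonalization by a random combination, and He et al. (2024) used complex combinations with two-sided Rayleigh quotients. They bound an off-diagonal residual by the norm of the noise, or expand in the noise level at fixed dimension. Chen et al. (2021) and Cheng et al. (2021) showed that asymmetric noise with independent entries causes little spectral bias in low-rank matrices. The entries of a sample covariance are dependent, and we obtain a similar effect by giving the subjects complex weights. This device is related to the imaginary noise of Stefanski (1989) and to the power-sum constructions of Danchenko (2008). Sample splitting for spectral bias correction appears in Koltchinskii et al. (2020), and our last step uses the Clifford matrix of Loring (2015). The lower bounds adapt the invariance argument of Wahl (2022, 2023) and the second-moment method used by Cai et al. (2015). The main new tool is the moment inequality in Lemma 3.

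Section 2 describes the model and the estimator, and Section 3 states the general results. Section 4 gives the two examples in which they are sharp. Section 5 discusses their limits. All proofs are in the Supporting Information at the end of the paper.

## 2. Model and Estimation Procedure

### 2.1 Model

Let $X\in\mathbb R^p$ be a bounded covariate and $Z$ a random curve on $[0,1]$ from which the mean has been removed. We observe $4n$ independent subjects, divided into four folds of size $n$. Subject $i$ provides $X_i$, the times $T_{ij}$ and
$$Y_{ij}=Z_i(T_{ij})+\epsilon_{ij},\qquad j=1,\dots,m. \tag{1}$$
The times are i.i.d. uniform and the errors are i.i.d. with mean zero and variance $\sigma^2$. The times, the errors and $(X_i,Z_i)$ are mutually independent.

Let $\mathcal S$ be a known function space of dimension $K\ge2$, such as a spline space, with an unknown orthonormal basis $\phi_1,\dots,\phi_K$. The scores $\xi_l=\int Z\phi_l$ satisfy
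$$E(\xi\xi'\mid X)=\operatorname{diag}\{f_1(X),\dots,f_K(X)\}+B(X),\qquad f_l(x)=\rho_l(x'\alpha_l)\ge0,\quad|\alpha_l|=1. \tag{2}$$
FRIS with a known mean and eigenfunctions in $\mathcal S$ has $B=0$, and the term $B$ allows a small misspecification. A link may vanish on an interval or identically. By the *Gaussian model* we mean that $Z=\sum_l\xi_l\phi_l$, $\xi\mid X\sim N[0,\operatorname{diag}\{f_l(X)\}]$ and $\epsilon_{ij}\sim N(0,1)$.

Fix a known function $h:\mathbb R^p\to\mathbb R^D$ with $|h(X)|\le1$, and describe component $l$ by its covariate moments $\theta_l=E\{h(X)f_l(X)\}$. To recover indices we choose $h$ so that
$$\theta_l=(\theta_{l0},\ \kappa_l\alpha_l')'\quad\text{for a scalar }\kappa_l. \tag{3}$$
For spherically symmetric $X$, this holds with $h(x)\propto(1,x')'$, whatever the links. For other known densities one may use average derivative weights (Härdle and Stoker, 1989).

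### 2.2 Estimation

A prime denotes transposition without conjugation. The angle between real or complex unit vectors is $\angle(u,v)=\arccos|\bar u'v|$, which is a metric on lines.

Let $b(t)$ be the vector of a known orthonormal basis of $\mathcal S$. Let $z_i$ and $\tilde z_i$ be the averages of $Y_{ij}b(T_{ij})$ over the first $\lfloor m/2\rfloor$ visits and over the remaining visits. Define complex weights $w_1,\dots,w_n$ by the polynomial identity
$$\prod_{i=1}^n(1+w_i\zeta)=\sum_{j=0}^n\zeta^j/j!. \tag{4}$$
These weights sum to one, and their power sums of orders $2,\dots,n$ vanish. With equal weights, the expansion of a sample eigenvector is biased by terms in which one subject appears repeatedly. The weights (4) cancel the means of those terms.

Put $N=2^D$ and fix real symmetric $N\times N$ matrices $\Gamma_1,\dots,\Gamma_D$ that anticommute and have square $I$. One choice is
$$\Gamma_j=\operatorname{diag}(1,-1)^{\otimes(j-1)}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes I_{2^{D-j}}.$$
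Then $\Gamma(\theta)=\sum_j\theta_j\Gamma_j$ satisfies $\Gamma(\theta)^2=|\theta|^2I$ for $\theta\in\mathbb R^D$.

**Algorithm**

1. For folds $s=1,2$, draw $g_s$ independently and uniformly from the unit sphere of $\mathbb C^D$. List one unit eigenvector for each distinct eigenvalue of $\sum_iw_i\{g_s'h(X_i)\}z_i\tilde z_i'$.
2. Delete from the first list every vector within $80^\circ$ of another vector on that list. Pair each remaining $u_1$ with the closest vector $u_2$ on the second list. Keep the pairs with $|u_1'u_2|\ge1/2$.
3. For each pair, compute on fold 3
$$\hat\theta=\operatorname{Re}\frac{n^{-1}\sum_ih(X_i)(u_1'z_i)(\tilde z_i'u_2)}{u_1'u_2}. \tag{5}$$
4. For each pair, form on fold 4 the matrix $\sum_iw_iz_i\tilde z_i'\otimes\Gamma\{h(X_i)\}-I_K\otimes\Gamma(\hat\theta)$. Take an eigenvector for an eigenvalue of smallest modulus and arrange it as a $K\times N$ matrix. Let $\hat u$ be the longest of the $2N$ columns of its real and imaginary parts, normalized.
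5. Output $(\hat\theta,\hat\phi)$, with $\hat\phi=\hat u'b$, if $\angle(\hat u,u_1)\le10^\circ$.

The procedure uses at most $K+2$ eigendecompositions and no initial values. The functions it returns have mutual angles of at least $60^\circ$. We call any list of unit functions with this property *separated*. Since the components have no intrinsic order, $(\hat\theta_k,\hat\phi_k)$ denotes the output whose function is closest to $\phi_k$. Under (3), $\hat\alpha_k$ consists of the last $p$ coordinates of $\hat\theta_k$, normalized.

## 3. Theoretical Properties

The dimensions $p$ and $D$ are fixed. The model and the integers $K$, $m$ and $k$ may change with $n$. Write $v_l=\sup f_l+1/m$, $V=\operatorname{diag}(v_l)$ and $d_{kl}=|\theta_k-\theta_l|$, and define
$$\mathcal E_k=\sum_{l\ne k}\frac{v_kv_l}{d_{kl}^2},\qquad \mathcal F_k=\sum_{l\ne k}\frac{(v_k+v_l)^2}{d_{kl}^2}.$$
We use the following conditions.

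(C1) $m\ge2$ and $\max_l\sup_t|\phi_l(t)|\le C\log n$.

(C2) The sub-Gaussian norms of $\epsilon_{ij}$, of $Z(t)$ for each $t$, and of $u'V^{-1/2}\xi$ for each unit vector $u$, are at most $C$.

(C3) $\max_j\|E\{h_j(X)V^{-1/2}B(X)V^{-1/2}\}\|=o(n^{-1/2})$ in operator norm.

(C4) $\mathcal F_k\log^{21}n=o(n)$.

Conditions (C1) and (C2) require neither independent scores nor smooth links. We do not put all eigenfunctions in one fixed Hölder ball, because such a ball is compact and holds only boundedly many orthonormal functions. Condition (C3) is automatic when $B=0$. If the mean is estimated on a separate sample with error $e(t,x)$, then (C3) follows from $mE\int e(t,X)^2dt=o(n^{-1/2})$. For bounded $m$, the usual bivariate rate $n^{-r/(2r+2)}$ with smoothness $r>1$ is enough. Condition (C4) concerns component $k$ only, so the other components may be tied with one another. Since $d_{kl}\le v_k+v_l$, it implies $K\le n$ for large $n$.

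**THEOREM 1 (Convergence rate for eigenfunctions):** *Under (C1)–(C4), the output is nonempty with probability tending to one, and*
$$\sin^2\angle(\hat\phi_k,\phi_k)=O_p(\mathcal E_k/n).$$

Let $z_{ik}$ and $\tilde z_{ik}$ be the averages of $Y_{ij}\phi_k(T_{ij})$ over the two groups of visits. An oracle who knew $\phi_k$ could replace (5) by $\hat\theta_k^{or}=n^{-1}\sum_ih(X_i)z_{ik}\tilde z_{ik}$, computed on fold 3. Put $\Sigma_k=v_k^{-2}\operatorname{cov}\{h(X_i)z_{ik}\tilde z_{ik}\}$.

**THEOREM 2 (Oracle property and asymptotic normality):** *Under (C1)–(C4), the following statements hold.*

*(1) $\hat\theta_k-\hat\theta_k^{or}=o_p(v_k/\sqrt n)$.*

*(2) If the eigenvalues of $\Sigma_k$ are bounded away from zero, then $\sqrt n\,v_k^{-1}\Sigma_k^{-1/2}(\hat\theta_k-\theta_k)\xrightarrow{d}N(0,I_D)$.*

*(3) If (3) holds and $\sqrt n|\kappa_k|/v_k\to\infty$, then*
$$\operatorname{sign}(\kappa_k)\hat\alpha_k-\alpha_k=\kappa_k^{-1}\,(0,\ I_p-\alpha_k\alpha_k')(\hat\theta_k^{or}-\theta_k)+o_p\{v_k/(\sqrt n|\kappa_k|)\}.$$

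The next result shows that the sum in Theorem 1 is intrinsic.

**THEOREM 3 (Lower bound for eigenfunctions):** *Consider the Gaussian model, and let $b_1,\dots,b_K$ be an orthonormal basis of $\mathcal S$ bounded by a constant. Let $\mathcal J$ be a set of at least two indices containing $k$. Suppose that, for $l\in\mathcal J$,*
$$f_l+1/m\ge v_l/C,\qquad E\{f_k(X)-f_l(X)\}^2\le Cd_{kl}^2,$$
*and that $d_{kl}>0$ when $l\neq k$. Let $(\phi_l)_{l\in\mathcal J}$ be a uniformly random rotation of $(b_l)_{l\in\mathcal J}$, and let $\phi_l=b_l$ otherwise. There is a constant $c>0$ such that every separated list $\mathcal L$ computed from the data, even with knowledge of all the $f_l$, satisfies*
$$P\Big[\min_{\psi\in\mathcal L}\sin^2\angle(\psi,\phi_k)>c\min\Big\{1,\ \frac1n\sum_{l\in\mathcal J\setminus\{k\}}\frac{v_kv_l}{d_{kl}^2}\Big\}\Big]\ge\frac1{20}.$$

A single estimator of $\phi_k$ is a separated list of length one.

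## 4. Examples

In both examples the model is Gaussian, $m\ge2$, $X$ is uniform on the unit ball of $\mathbb R^p$, and $h(x)=(1,x')'/\sqrt2$.

**Example 1.** Let $p\ge2$ and let $K\geq4$ be a power of two. Fix a smooth function $\psi$ supported in $(0,1)$ with $\int\psi^2=1$. Let $\mathcal S$ be spanned by $b_r(t)=\sqrt K\psi(Kt-r+1)$, $r=1,\dots,K$. For an unknown unit vector $\alpha$ with positive first coordinate, put
$$f_1(x)=\frac{1+x'\alpha/2}{K},\qquad f_2(x)=\frac{1-x'\alpha/2}{K},\qquad f_l(x)=\frac1K\quad(l\ge3).$$
Select the output whose $\hat\theta$ is largest in the coordinate corresponding to $x_1$, and let $\hat\alpha$ be its index estimate. This selection uses only the data.

**THEOREM 4 (Threshold for index inference):** *In Example 1, let $n_*=K(1+K/m)^2$.*

*(1) Suppose that $n_*\log^{21}n=o(n)$, that $\alpha$ is fixed and that the basis satisfies (C1). Then $P(\hat\alpha=\hat\alpha_1)\to1$, and all conclusions of Theorem 2 hold for $k=1$. Thus $\hat\alpha$ is asymptotically normal with error of order $(1+K/m)/\sqrt n$.*

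*(2) Suppose that $n=o(n_*)$. There is a distribution on bases bounded by $\sup|\psi|$ under which the law of the whole sample is, uniformly in $\alpha$, within total variation distance $o(1)$ of a law that does not involve $\alpha$. Hence no estimator of $\alpha$ is consistent uniformly over these bases.*

Take $K\asymp n^\tau$. For bounded $m$, the oracle rate $n^{\tau-1/2}$ is attained for every $\tau<1/3$, and consistency is impossible for every $\tau>1/3$. The oracle remains consistent for all $\tau<1/2$, so the failure in between is caused by the unknown eigenfunctions. For $m\ge K$, the same jump occurs at $\tau=1$.

For comparison, suppose that the links and their derivatives are of order $1/K$ and the eigenfunctions are bounded. By (S6) below, the information per subject for an index is $O\{(1+K/m)^{-2}\}$. The condition $K/(\sqrt n\Lambda)\to0$ of Zhang et al. (2023) then requires $n_*=o(\sqrt n)$. Theorem 2 needs only $n_*\log^{21}n=o(n)$ whenever $\sum_{l\ne k}(Kd_{kl})^{-2}=O(K)$. Theorem 4 shows that only the logarithmic factor can be improved further.

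**Example 2.** Let $\mathcal S$ be spanned by the first $K$ trigonometric functions, and let $f_l(x)=l^{-a}\varrho(x'\alpha_l)$ with $a>1$. The link $\varrho$ is fixed, positive and Lipschitz on $[-1,1]$. We assume $E\{U\varrho(U)\}\ne0$, where $U$ is one coordinate of $X$. The indices are drawn independently and uniformly from the unit vectors with positive first coordinate, and probabilities include this draw. Define
$$r_k=\frac{e_p(k)}n\Big(1+\frac{k^a}m\Big)^2+\frac{Kk^a}{nm}\Big(1+\frac{k^a}m\Big),\qquad e_p(k)=\begin{cases}k^2,&p=1,\\ k\log k,&p=2,\\ k,&p\ge3.\end{cases}$$

**THEOREM 5 (Minimax rate and the number of covariates):** *In Example 2, let $K\le n$ and $n^\varepsilon\le k\le K/4$ for a fixed $\varepsilon>0$.*

*(1) If $(r_k+K/n)\log^{21}n\to0$, then $\sin^2\angle(\hat\phi_k,\phi_k)=O_p(r_k)$ uniformly over bases satisfying (C1) and (C2). All conclusions of Theorem 2 also hold.*

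*(2) There is $c>0$ such that, for every procedure returning a separated list $\mathcal L$, some basis satisfying (C1) and (C2), with a fixed and sufficiently large $C$, gives*
$$P\Big\{\min_{\psi\in\mathcal L}\sin^2\angle(\psi,\phi_k)>c\min(1,r_k)\Big\}\ge1/20-o(1).$$

For $p=1$, the first term of $r_k$ is the spectral term of Yan and Yao (2026). With $K\asymp k$ and $m\ge k^a$, consistency then requires $k=o(\sqrt n)$. For $p\ge2$, it holds up to $k=n/\log^{23}n$. When the sieve has dimension $K$, the stochastic part of the rate in Zhang et al. (2023) amounts to $K/n$ per eigenfunction. In Example 2 with $K\asymp k$, this order cannot be improved, and $r_k\asymp K/n$ exactly when $p\ge3$ and $m\gtrsim k^a$.

## 5. Discussion

Giving each score its own index spreads the components over a space of dimension $p$, whereas ordinary FPCA places them on a line. The inverse squared distance is locally integrable from dimension three onward, which explains the three cases of Theorem 5.

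Several questions remain. The threshold in Theorem 4 is located only up to a logarithmic factor, whose exponent we have not optimized. The results are asymptotic, and we make no claim about finite-sample performance. Our oracle is a moment estimator on one fold, so Theorem 2 does not assert semiparametric efficiency. Approximation error is covered only to the extent allowed by (C3). Finally, we do not estimate the links or their zero sets.

## Supporting Information

Constants $C$ may change from line to line, and $n$ is large. We write $|\cdot|_1$ for the $\ell_1$ norm, $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_{L^r}$ for moment norms and $e_l$ for coordinate vectors. Sections S1–S4 assume (C1)–(C3) and $K\le n$. The algorithm is equivariant under orthogonal changes of basis, so in those sections we take $b=(\phi_1,\dots,\phi_K)'$.

### S1. Weights and moments

**LEMMA 1:** *The weights satisfy $\sum_iw_i=1$, $\sum_iw_i^q=0$ for $2\le q\le n$, and $|w_i|\le4/n$.*

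*Proof.* Taking logarithms in (4) gives $\sum_i\log(1+w_i\zeta)=\zeta+O(\zeta^{n+1})$, which yields the power sums. For $|\zeta|\le n/4$,
$$\Big|\sum_{j>n}\zeta^j/j!\Big|\le\frac{(n/4)^n}{3\,n!}\le\frac{(e/4)^n}3<e^{-n/4}\le|e^\zeta|.$$
Hence no root $-1/w_i$ lies in this disc. ∎

Put $y=V^{-1/2}z$, $\tilde y=V^{-1/2}\tilde z$, $M=\max_l\max(1,|y_l|,|\tilde y_l|)$ and $Q=\lceil\log n\rceil$.

**LEMMA 2:** *For $a,c\in\mathbb C^K$,*
$$E|a'y|^2\le C|a|^2,\qquad E(|a'y|^2|c'\tilde y|^2)\le C|a|^2|c|^2. \tag{S1}$$
*There is $t_0=C\log^2n$ such that $\|M\|_{L^{4Q+2}}\le t_0/e$ and*
$$E(M^j|a'y|^2)\le Ct_0^{j+2}|a|^2,\qquad0\le j\le4Q. \tag{S2}$$
*The same bounds hold with $y$ and $\tilde y$ exchanged.*

*Proof.* Given $(X,Z)$, the vectors $z$ and $\tilde z$ are independent with mean $\xi$, and
$$E(|a'z|^2\mid X,Z)\le|a'\xi|^2+\frac3m\int\{Z(t)^2+\sigma^2\}|a'b(t)|^2dt.$$
By (C2) and Minkowski's inequality, the right side has $L^2$ norm at most $C|V^{1/2}a|^2$. This proves (S1).

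For $r\ge2$, the conditional Marcinkiewicz–Zygmund inequality and (C1) give
$$\|z_l-\xi_l\|_{L^r}\le C(r/m)^{1/2}\|Y\phi_l(T)\|_{L^r}\le Crm^{-1/2}\log n.$$
Hence $\|y_l\|_{L^r}\le Cr\log n$. With $r=4Q+2$ we obtain $\|M\|_{L^r}\le1+C(2K)^{1/r}r\log n\le t_0/e$.

Finally, $|a'y|^2\le KM^2|a|^2$. Splitting according to whether $M\le t_0$ bounds the left side of (S2) by $Ct_0^j|a|^2+Ke^{-r}t_0^{j+2}|a|^2$, and $Ke^{-r}\le1$. ∎

### S2. Products of the weighted noise

Let $G(x)$ be either $\Gamma\{h(x)\}$, or the scalar $g'h(x)$ for a fixed unit vector $g$. In the scalar case read $N=1$. In both cases $\|G\|\le1$. Define
$$A_i=y_i\tilde y_i'\otimes G(X_i),\qquad\Delta=E\{V^{-1/2}B(X)V^{-1/2}\otimes G(X)\},\qquad W=\sum_iw_i(A_i-EA_i)+\Delta.$$
By (C3), $\|\Delta\|\le n^{-1/2}$. Write $\|R\|_*=\sup_{|x|\le1}|Rx|_1$, which is at least $\|R\|$.

**LEMMA 3:** *For $1\le q\le Q$, fixed vectors $a,c$ and fixed matrices $R_1,\dots,R_{q-1}$,*
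$$\|a'WR_1W\cdots R_{q-1}Wc\|_{L^2}\le\Big(\frac{C\log^5n}{\sqrt n}\Big)^q|a|\,|c|_1\prod_j\|R_j\|_*.$$

*Proof.* It suffices to treat $\Delta=0$. Indeed, we may expand the product into $2^q$ terms and absorb each $\Delta$ into its neighbors by the inequalities
$$|R'\Delta'a|\le\|R\|_*\|\Delta\||a|,\qquad\|R\Delta\tilde R\|_*\le\|R\|_*\|\Delta\|\|\tilde R\|_*,\qquad|R\Delta c|_1\le\|R\|_*\|\Delta\||c|_1.$$
Normalize so that $|a|=|c|_1=\|R_j\|_*=1$. For a word $s=(s_1,\dots,s_q)$ of subject labels, let $d(s)$ be its number of distinct letters, and put
$$\Phi(s)=a'A_{s_1}R_1\cdots R_{q-1}A_{s_q}c.$$
Let $\Phi_0(s)$ be the same product with every $A_i$ centered.

*Step 1: one word.* We claim that
$$E|\Phi_0(s)|^2\le(Ct_0^4)^qK^{q-d(s)}. \tag{S3}$$
Since $A_i=(y_i\otimes I)G(X_i)(\tilde y_i\otimes I)'$,
$$|\Phi(s)|\le|a'(y_{s_1}\otimes I)|\ \prod_{j<q}\|(\tilde y_{s_j}\otimes I)'R_j(y_{s_{j+1}}\otimes I)\|_F\ |(\tilde y_{s_q}\otimes I)'c|.$$
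The last factor is at most $M_{s_q}$. By duality, $(\tilde y_{s_j}\otimes I)'R_j=M_{s_j}J$, where $J$ has $N$ rows of length at most one and depends only on subject $s_j$. If the letter $s_{j+1}$ has appeared before, use $\|J(y_{s_{j+1}}\otimes I)\|_F\le\sqrt{NK}M_{s_{j+1}}$. This happens $q-d$ times, where $d=d(s)$. Therefore
$$|\Phi(s)|^2\le(NK)^{q-d}\prod_{\text{letters }i}M_i^{j_i}\|J_i(y_i\otimes I)\|_F^2,\qquad\sum_ij_i=4q-2d.$$
Here $J_i$ has at most $N$ rows, each of length at most one, and depends only on letters that first appear before $i$. Integrate the letters in reverse order of first appearance, using (S2) each time. This proves (S3) for $\Phi$.

A factor $EA_i$ is the conditional expectation of a factor bearing a fresh letter. Replacing a position by a fresh letter does not decrease $d$. Expanding $\Phi_0$ into $2^q$ terms and applying Jensen's inequality thus proves (S3).

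*Step 2: the sum over words.* The second moment to be bounded is
$$\sum_{s,\tilde s}\ \prod_jw_{s_j}\bar w_{\tilde s_j}\ E\{\Phi_0(s)\overline{\Phi_0(\tilde s)}\}.$$
The expectation depends only on the partition $\mathsf p$ of the $2q$ positions that records equal letters. Call it $\mu(\mathsf p)$. It vanishes if $\mathsf p$ has a singleton. Möbius inversion on the lattice of partitions rewrites the sum as
$$\sum_{\mathsf p}\mu(\mathsf p)\sum_{\mathsf q\ge\mathsf p}\operatorname{M\ddot ob}(\mathsf p,\mathsf q)\prod_{\beta\in\mathsf q}\sum_iw_i^{\beta_1}\bar w_i^{\beta_2}.$$
Here $\mathsf q$ runs over coarsenings of $\mathsf p$, and $\beta_1,\beta_2$ count the positions of the block $\beta$ in the two words.

Every block has at least two positions. By Lemma 1, a term therefore vanishes unless every block of $\mathsf q$ meets both words. In that case $|\mathsf q|\le\{d(s)+d(\tilde s)\}/2$, and the product has modulus at most $4^{2q}n^{|\mathsf q|-2q}$.

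We have $\sum_{\mathsf q\ge\mathsf p}|\operatorname{M\ddot ob}(\mathsf p,\mathsf q)|=|\mathsf p|!$. A partition without singletons has at most $q$ blocks, so these factorials sum to at most $q^{2q}$. The Cauchy–Schwarz inequality and (S3) now bound the second moment by
$$(4q)^{2q}\max_sn^{d(s)-2q}E|\Phi_0(s)|^2\le(Cq^2t_0^4/n)^q\max_{d\le q}(K/n)^{q-d}\le(C\log^{10}n/n)^q.\qquad∎$$

### S3. Spectral projections

For a fixed $N\times N$ matrix $G_0$, put
$$\hat L=\sum_iw_iz_i\tilde z_i'\otimes G(X_i)-I\otimes G_0,\qquad L_l=E\{f_l(X)G(X)\}-G_0.$$
With $L=\operatorname{diag}(L_l)$ and $\mathbf V=V\otimes I$, we have $\hat L=L+\mathbf V^{1/2}W\mathbf V^{1/2}$.

**LEMMA 4:** *Let $\delta_l>0$ for $l\ne k$, and put $\delta_k=\min_{l\ne k}\delta_l$. Suppose that the blocks $L_l$ are normal, that $\|L_k\|\le\delta_k/4$, and that for $l\neq k$ the eigenvalues of $L_l$ have modulus at least $3\delta_l/4$. Suppose also that $\sum_{l=1}^Kv_l^2/\delta_l^2\le n/\log^{20}n$.*

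*Then, on an event $\Omega$ of probability $1-O(n^{-2})$, the matrix $\hat L$ has exactly $N$ eigenvalues, counted with multiplicity, inside the circle $|\zeta|=\delta_k/2$ and none on it. Their spectral projection $\hat P$ satisfies, for every fixed $c=(c_1',\dots,c_K')'$ with $c_l\in\mathbb C^N$,*
$$E\big\{1_\Omega|c'(\hat P-I)(e_k\otimes I)|^2\big\}\le\frac{Cv_k}n\sum_{l=1}^K\frac{v_l|c_l|^2}{\delta_l^2}. \tag{S4}$$
*The same statement holds for $\hat P'$.*

*Proof.* On the annulus $3\delta_k/8\le|\zeta|\le5\delta_k/8$, the blocks of $R=(\zeta-L)^{-1}$ satisfy $\|R_l\|\le8/\delta_l$. Hence $\tilde R=\mathbf V^{1/2}R\mathbf V^{1/2}$ satisfies
$$\|\tilde R\|_*\le8\Big(N\sum_lv_l^2/\delta_l^2\Big)^{1/2}\le C\sqrt n/\log^{10}n.$$
Let $T_Q=\sum_{q=1}^QW(\tilde RW)^{q-1}$. By (S1) and $\sum_i|w_i|^2\le16/n$, we have $\|a'Wc\|_{L^2}\le C|a||c|/\sqrt n$. For $q\ge2$, Lemma 3 bounds the $q$th term of $a'T_Qc$ by $C(C/\log^5n)^{q-2}|a||c|_1/\sqrt n$. Thus
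$$\|a'T_Qc\|_{L^2}\le C|a||c|_1/\sqrt n. \tag{S5}$$

Lemma 3 also bounds the $L^2$ norm of each entry of $H=(\tilde RW)^Q$ by $(C/\log^5n)^Q$. So $E\|H\|\le n^{-3}$ at each point of the annulus. Since $H$ is holomorphic there, Cauchy's formula gives $E\sup_{|\zeta|=\delta_k/2}\|H\|\le Cn^{-3}$. Let $\Omega$ be the event that this supremum is at most $1/n$.

On $\Omega$, the spectral radius of $\tilde RW$ is less than one along the circle. No eigenvalue of $L+t(\hat L-L)$ therefore meets the circle for $0\le t\le1$, which proves the eigenvalue count. Moreover,
$$T:=W(I-\tilde RW)^{-1}=T_Q(I-H)^{-1},\qquad\|T-T_Q\|\le2\|T_Q\|_F/n.$$
By (S5), the last bound has $L^2$ norm at most $CKn^{-3/2}\le C/\sqrt n$. So (S5) also holds for $1_\Omega T$. The resolvent identity gives
$$\hat P-e_ke_k'\otimes I=\frac1{2\pi\mathrm i}\oint_{|\zeta|=\delta_k/2}R\mathbf V^{1/2}T\mathbf V^{1/2}R\,d\zeta.$$
Apply (S5) with left vector $\mathbf V^{1/2}R'c$ and with each column of $\mathbf V^{1/2}R(e_k\otimes I)$ on the right. These columns have $\ell_1$ norm at most $C\sqrt{v_k}/\delta_k$, and the contour has length $\pi\delta_k$. Minkowski's inequality gives (S4). Transposition only exchanges $z$ and $\tilde z$ and transposes the blocks. ∎

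### S4. Proofs of Theorems 1 and 2

*The two lists.* For $l\ne k$, write $|g_s'(\theta_l-\theta_k)|^2=d_{kl}^2\gamma_{sl}$. For $D\ge2$, $\gamma_{sl}$ has the Beta$(1,D-1)$ law, and for $D=1$ it equals one. Hence $P(\gamma_{sl}\le t)\le Dt$. All $\gamma_{sl}$ exceed $n^{-2}$ with probability $1-O(1/n)$, and $E\{\gamma_{sl}^{-1}1(\gamma_{sl}>n^{-2})\}\le C\log n$. Since $g_1$ and $g_2$ are independent,
$$\sum_{l\ne k}\frac{(v_k+v_l)^2}{d_{kl}^2\gamma_{sl}}=O_p(\mathcal F_k\log n),\qquad\sum_{l\ne k}\frac{v_l^2}{d_{kl}^2\gamma_{1l}\gamma_{2l}}=O_p(\mathcal F_k\log^2n).$$
Condition on $g_1$ and $g_2$. By (C4), with probability tending to one Lemma 4 applies on fold $s$, with $G=g_s'h$, $G_0=g_s'\theta_k$ and $\delta_l^2=d_{kl}^2\gamma_{sl}$. The shift $G_0$ does not change eigenvectors. Write $\hat P_se_k=e_k+\eta_s$. By (S4),
$$|\eta_s|=o_p(1),\qquad|V^{1/2}\eta_s|^2=o_p(v_k).$$
So $e_k+\eta_s$ is proportional to a vector on list $s$.

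Every other vector $u$ on that list satisfies $\hat P_su=0$. Consequently $|e_k'u|\le|\hat P_s'e_k-e_k|=o_p(1)$, uniformly in $u$. With probability tending to one, the two vectors close to $e_k$ therefore survive Step 2 and are paired with each other. Let $\hat\theta$ and $\hat u$ refer to this pair.

*The moments.* Formula (5) is invariant under rescaling of $u_1$ and $u_2$, so take $u_s=e_k+\eta_s$. Then $u_1'u_2=1+o_p(1)$. Given the first two folds, the $j$th coordinate of the numerator has mean
$$\theta_{kj}u_1'u_2+\sum_{l\ne k}\eta_{1l}\eta_{2l}(\theta_{lj}-\theta_{kj})+u_1'E\{h_j(X)B(X)\}u_2.$$
The third term is $o_p(v_k/\sqrt n)$ by (C3). For the second, apply (S4) on fold 1 with $c_l=\eta_{2l}(\theta_{lj}-\theta_{kj})$, and then apply (S4) to each $\eta_{2l}$. On $\Omega_1\cap\Omega_2$, its second moment given $g_1,g_2$ is at most
$$\frac{Cv_k^2}{n^2}\sum_{l\ne k}\frac{v_l^2}{d_{kl}^2\gamma_{1l}\gamma_{2l}}=o_p(v_k^2/n).$$
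By (S1), the difference $(u_1'z_i)(\tilde z_i'u_2)-z_{ik}\tilde z_{ik}$ has conditional second moment $o_p(v_k^2)$. Also $E\hat\theta_k^{or}=\theta_k+o(v_k/\sqrt n)$, and $\hat\theta^{or}_k$ has variance $O(v_k^2/n)$. Together these facts give
$$\hat\theta-\hat\theta_k^{or}=o_p(v_k/\sqrt n),\qquad\hat\theta-\theta_k=O_p(v_k/\sqrt n)=o_p\Big(\min_{l\ne k}d_{kl}\Big).$$

*The eigenfunction.* Condition on the first three folds. Apply Lemma 4 with $G=\Gamma(h)$, $G_0=\Gamma(\hat\theta)$ and $\delta_l=d_{kl}$. Its hypotheses hold with probability tending to one, because the eigenvalues of $L_l=\Gamma(\theta_l-\hat\theta)$ have modulus $|\theta_l-\hat\theta|$.

By (S4), the $k$th block of $\hat P(e_k\otimes I)$ is $I+o_p(1)$. Its other blocks have total squared Frobenius norm $O_p(\mathcal E_k/n)$. Its $N$ columns thus span the range of $\hat P$, which contains the eigenvector $x$ chosen in Step 4. The part of $x$ outside block $k$ therefore has squared length $O_p(\mathcal E_k/n)|x|^2$. The selected column has squared length at least $|x|^2/(2N)$, so
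$$\sin^2\angle(\hat u,e_k)=O_p(\mathcal E_k/n)=o_p(1).$$
With probability tending to one this pair passes Step 5, and by separation it is the output closest to $\phi_k$. This proves Theorem 1 and Theorem 2(1).

Part (2) follows from Lyapunov's theorem, since $E|z_{ik}\tilde z_{ik}/v_k|^4\le EM^8\le t_0^8=o(n)$. Part (3) follows by expanding the map $x\mapsto x/|x|$ at $\kappa_k\alpha_k$. ∎

In the Gaussian model, $E(z_{ik}^2\mid X,Z)\ge\xi_k^2+1/m$, and likewise for $\tilde z_{ik}$. Hence $\operatorname{var}(z_{ik}\tilde z_{ik}\mid X)\ge2f_k(X)^2+m^{-2}$. In both examples $E\{h(X)h(X)'\}$ is positive definite and $f_k\ge\sup f_k/C$. The condition on $\Sigma_k$ in Theorem 2(2) therefore holds there.

### S5. Proof of Theorem 3

For $l\in\mathcal J\setminus\{k\}$, let $\partial_l$ denote differentiation along the rotation with $\partial_l\phi_k=\phi_l$ and $\partial_l\phi_l=-\phi_k$. Let $S_l$ be the corresponding score of the whole sample.

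For one subject, write $x_l=\{\phi_l(T_j)\}_{j\le m}$ and $\Sigma=I+\sum_lf_l(X)x_lx_l'$. Then $\partial_l\Sigma=(f_k-f_l)(x_kx_l'+x_lx_k')$. The conditional information satisfies
$$\tfrac12\operatorname{tr}\{(\Sigma^{-1}\partial_l\Sigma)^2\}\le2(f_k-f_l)^2(x_k'\Sigma^{-1}x_k)(x_l'\Sigma^{-1}x_l).$$
Since $\Sigma\succeq I+f_lx_lx_l'$,
$$x_l'\Sigma^{-1}x_l\le\frac{|x_l|^2}{1+f_l|x_l|^2}\le\frac{1+|x_l|^2/m}{f_l+1/m}. \tag{S6}$$
Under the random rotation, $E\phi_l(t)^4\le3\{|\mathcal J|^{-1}\sum_{j\in\mathcal J}b_j(t)^2\}^2\le C$. It follows that $ES_l^2\le1/\nu_l$, where $\nu_l=v_kv_l/(Cnd_{kl}^2)$.

Put $\nu=\sum_l\nu_l$ and $t=\min(1,\nu)/40$. Choose a smooth function $\chi$ with values in $[0,1]$ and $|\chi'|\le2$ that equals one on $[0,1]$ and zero on $[2,\infty)$. For $\psi\in\mathcal L$, write $a_l=\int\psi\phi_l$ and $\ell=1-a_k^2$, and define
$$H_l=\sum_{\psi\in\mathcal L}\chi(\ell/t)a_ka_l.$$
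By separation, at most one member of the list has $\ell\le2t$. Bessel's inequality then gives $\sum_lH_l^2\le2t$. With the data held fixed,
$$-\partial_lH_l=\sum_{\psi\in\mathcal L}\big\{\chi(\ell/t)(a_k^2-a_l^2)+2\chi'(\ell/t)a_k^2a_l^2/t\big\}.$$
This is at least $1-2t\ge0.95$ when $\min_\psi\ell\le t$, and it is always at least $-8$.

Suppose that $P(\min_\psi\ell>t)<1/20$. Rotation invariance of the prior gives
$$E(H_lS_l)=-E(\partial_lH_l)\ge0.95^2-0.4>1/2.$$
Multiply by $\nu_l$, sum over $l$ and use the Cauchy–Schwarz inequality:
$$\frac\nu2\le\Big(E\sum_lH_l^2\Big)^{1/2}\Big(\sum_l\nu_l^2ES_l^2\Big)^{1/2}\le(2t\nu)^{1/2}.$$
Thus $t\ge\nu/8$, a contradiction. ∎

### S6. Proof of Theorem 4

*Part (1).* Condition (C2) holds because $\sum_l\phi_l(t)^2=\sum_rb_r(t)^2\le CK$. All $v_l$ are of order $1/K+1/m$. For $k=1,2$ and $l\neq k$, both $d_{kl}$ and $|\kappa_k|$ are of order $1/K$. Thus $\mathcal F_1\asymp\mathcal F_2\asymp n_*$, and Theorems 1 and 2 apply to both components. Their $x_1$-coordinates are estimated as $\{\pm c+o_p(1)\}/K$, with $c>0$ and the plus sign for $k=1$.

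By Section S4, every other retained pair has $|e_1'u_1|+|e_2'u_1|=o_p(1)$ uniformly. Its denominator in (5) has modulus at least $1/2$. The $x_1$-coordinate of its $\hat\theta$ therefore has conditional mean $o_p(1/K)$, and by (S1) its conditional variance is at most $Cv_1^2/n$. There are at most $K$ pairs, so the largest deviation from the mean is $O_p(v_1\sqrt{K/n})=o_p(1/K)$. Component 1 is thus selected with probability tending to one.

*Part (2).* Take a $K\times K$ Hadamard matrix $(H_{lr})$ whose first row consists of ones, and whose second row is $+1$ on the first half and $-1$ on the second. For independent uniform signs $\omega_r$, put
$$\phi_l=K^{-1/2}\sum_rH_{lr}\omega_rb_r.$$
These functions are orthonormal and bounded by $\sup|\psi|$. On the $r$th of the $K$ equal subintervals, $Z(t)=\zeta_r\psi(Kt-r+1)$. Given $X$, the $\zeta_r$ are jointly normal with unit variances and are independent within each half. Across the halves, $\operatorname{cov}(\zeta_r,\zeta_{r'}\mid X)=u\omega_r\omega_{r'}/K$, where $u=X'\alpha$. Let $P_0$ be the law obtained with independent $\zeta_r$. It does not involve $\alpha$.

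For one subject, put $N_r=\sum_j\psi(KT_j-r+1)^2$ and $\gamma_r=N_r/(1+N_r)$. Given $X$ and the times, the statistics
$$\{N_r(1+N_r)\}^{-1/2}\sum_jY_j\psi(KT_j-r+1),\qquad N_r>0,$$
are sufficient. Their law is $N(0,I+J_\omega)$, and under $P_0$ it is $N(0,I)$. Here $J_\omega=u(x_1x_2'+x_2x_1')/K$, where $x_s$ has entries $\omega_r\sqrt{\gamma_r}$ on half $s$ and zero elsewhere. In particular $\|J_\omega\|\le1/2$.

For two sign vectors $\omega$ and $\tilde\omega$, a Gaussian integral shows that the product of the likelihood ratios has conditional $P_0$-expectation
$$\det(I-J_\omega J_{\tilde\omega})^{-1/2}=(1-u^2U_1U_2)^{-1}\le1+u^2U_1U_2+2U_1^2U_2^2,$$
where $U_s=K^{-1}\sum_{r\in\text{half }s}\gamma_r\omega_r\tilde\omega_r$.

Put $a_s=K^{-1}\sum_{r\in\text{half }s}\omega_r\tilde\omega_r$. The $\gamma_r$ are exchangeable and lie in $[0,1]$, and
$$\bar\gamma:=E(\gamma_1\gamma_2)\le\min\{1,E(N_1N_2)\}\le\min(1,m^2/K^2)\le4K/n_*.$$
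Averaging over the times gives $E(U_1U_2)=\bar\gamma a_1a_2$. In $E(U_1^2U_2^2)$, each moment of the $\gamma_r$ lies in $[0,\bar\gamma]$. It depends only on whether the two indices within each half coincide. In half $s$, the sign products divided by $K^2$ sum to $1/(2K)$ over equal indices, and to $a_s^2-1/(2K)$ over unequal indices. Therefore
$$E(U_1^2U_2^2)\le\bar\gamma(a_1^2+1/K)(a_2^2+1/K).$$
The expectation for one subject is consequently at most $1+2\bar\gamma(a_1^2+a_2^2+1/K)$. For all $4n$ subjects, the chi-squared divergence of the mixture from $P_0$ satisfies
$$1+\chi^2\le E\exp\{32(n/n_*)(Ka_1^2+Ka_2^2+1)\}.$$
The variables $\sqrt Ka_s$ are independent and, by Hoeffding's inequality, uniformly sub-Gaussian. The right side tends to one when $n=o(n_*)$, uniformly in $\alpha$. ∎

### S7. Proof of Theorem 5

Here $\theta_l=l^{-a}(c_0,c_1\alpha_l')'$ with nonzero constants $c_0$ and $c_1$. Hence
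$$d_{kl}\asymp|k^{-a}-l^{-a}|+k^{-a}|\alpha_k-\alpha_l|,\qquad\sup|f_k-f_l|\le Cd_{kl}.$$
Put $\lambda=1+k^a/m$ and divide the indices into three ranges.

- The indices $l<k/2$ contribute $O(k\lambda^2)$ to both $\mathcal E_k$ and $\mathcal F_k$.
- The indices $l>2k$ contribute $O(K\lambda^2)$ to $\mathcal F_k$. Their contribution to $\mathcal E_k$ lies between constant multiples of $\lambda Kk^a/m$ and $\lambda(k+Kk^a/m)$.
- The remaining indices contribute a quantity of order $\lambda^2\Xi$ to both sums, where
$$\Xi=\sum_{k/2\le l\le2k,\ l\ne k}\big(|k-l|/k+|\alpha_k-\alpha_l|\big)^{-2}.$$

For $p=1$, all indices equal one and $\Xi\asymp k^2$. For $p\ge2$, we have $P(|\alpha_k-\alpha_l|\le t\mid\alpha_k)\asymp t^{p-1}$ for $t\le1$. With $s=|k-l|/k$, the conditional mean of a summand is therefore of order $1/s$ for $p=2$, and is $O\{\log(2/s)\}$ for $p\ge3$. Thus $\Xi=O_p\{e_p(k)\}$.

Conversely, every summand is at least $1/9$, which gives $\Xi\ge ck$ and settles $p\ge3$. For $p=2$, consider the summands with $|k-l|\ge\sqrt k$. They are conditionally independent, each is at most $k$, and their total mean is of order $k\log k$. Chebyshev's inequality gives $\Xi\ge ck\log k$ with probability tending to one.

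Since $K\lambda^2\le K+2\lambda Kk^a/m$, we obtain $\mathcal E_k=O_p(nr_k)$ and $\mathcal F_k=O_p(nr_k+K)$. Also $\sqrt n|\kappa_k|/v_k\asymp\sqrt n/\lambda$, which diverges under the hypothesis of part (1). Theorems 1 and 2 hold along arbitrary sequences of models, so we may apply them conditionally on the indices. This proves part (1).

For part (2), apply Theorem 3 conditionally on the indices, with the trigonometric basis and $\mathcal J=\{l:k/2\le l\le K\}$. With probability tending to one, the sum in that theorem is at least $cnr_k$.

It remains to check that the random basis satisfies the conditions. Each $\phi_l(t)$ has bounded sub-Gaussian norm under the rotation. By Bernstein's inequality for trigonometric polynomials, $\sup_t|\phi_l(t)|$ is at most twice its maximum over a grid of $O(K)$ points. A union bound gives $\max_l\sup_t|\phi_l(t)|\le C\sqrt{\log n}$ with probability tending to one. On this event,
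$$\operatorname{var}\{Z(t)\mid X\}\le C+Ck^{1-a}\log n=O(1),$$
because $k\ge n^\varepsilon$. So (C1) and (C2) hold. Restricting the prior to this event changes the probability in Theorem 3 by $o(1)$, and some basis in the event attains at least the average. ∎
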